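# Sample Complexity of Minimum Bayes Risk Decoding with Max-Average Utilities, and the Optimality of Sum-Check among Oblivious Public-Coin Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Bayes Risk (MBR) decoding has a guarantee independent of the size of the language when its utility is an inner product or a kernel. Metrics that match parts of a candidate to parts of a reference also take maxima, and we determine what these maxima cost. We study utilities that alternate averages and maxima, to any depth, over scores of $B$-bit features of the candidate, where only the averaged indices select the feature. Let $S$ be the product of the numbers of options of the maxima. For every fixed regret $\varepsilon<1/4$, the worst-case number of references required is $B\,S^{\Theta(1/\log\log S)}$. Ordinary MBR decoding attains the upper bound, and the lower bound holds for every decoder that sees only samples.

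The same analysis gives a tight lower bound for interactive proofs. Consider a public-coin proof for one bit of an $n$-bit string, with a fixed message schedule and a constant gap. Suppose that the verifier holds a summary of at most $n^{0.99}$ bits that depends only on the string and the coins. Then the prover must send $\Omega(\log n\log\log n)$ bits, however many rounds are used. This matches the sum-check protocol.

## 1 Introduction

MBR decoding (Kumar and Byrne, 2004; Eikema and Aziz, 2022) draws references from a model and returns the candidate with the highest average utility. Ichihara et al. (2025) asked why a few references suffice when the language is enormous. They proved an estimation error of $O(n^{-1/2})$ for $n$ references when the utility is an inner product or a positive-definite kernel. They left nonlinear utilities and lower bounds open.

One of their examples shows where nonlinearity enters. BERTScore (Zhang et al., 2020) starts from inner products, but it matches each token to its best partner before averaging. Metrics for structured outputs repeat this operation at several levels (Chen et al., 2023). The usual contraction arguments lose a constant factor at every maximum, so they give a number of references that is polynomial in the size of the search. We show that the true number is subpolynomial, and we identify the order of its exponent.

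> **Theorem** (Sample Complexity of MBR Decoding; Informal). For max-average utilities with search size $S$ and $B$-bit features (Assumption 1), $B\,S^{\Theta(1/\log\log S)}$ references are necessary and sufficient, in the worst case, for any fixed regret below $1/4$.

An alternation of averages and maxima is also the acceptance probability of a public-coin interactive proof. Under this correspondence, an efficient proof system is a utility that overfits its references. Our hard utility comes from the sum-check protocol of Lund et al. (1992). To show that no utility is much harder, we have to show that no protocol in the corresponding model improves on sum-check by more than a constant factor.

Our contributions are as follows.

- We bound the regret of MBR decoding for every max-average utility, with no restriction on its depth or on the encoder of the features (Theorem 1). This is the main technical result.
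- We give a lower bound for all sample-based decoders, whose exponent matches up to a factor depending on $\varepsilon$ (Theorem 2 and Corollary 1).
- We prove that the $O(\log n\log\log n)$ communication of sum-check is optimal among oblivious public-coin proofs with a constant gap (Theorem 3). To our knowledge, no superlogarithmic bound was known in this model for an unrestricted number of rounds.

## 2 Background and Notations

The input is fixed and the output space $\mathcal Y$ is finite. Logarithms and entropies are natural unless a base is shown. We write $H$ for entropy, $I$ for mutual information, and $\|\cdot\|$ for the $\ell_1$ norm of a signed measure.

### 2.1 MBR Decoding

Let $u:\mathcal Y\times\mathcal Y\to[0,1]$ be a utility. Let $y'_1,\dots,y'_n$ be independent references from $P_{\rm model}$, and define

$$
u_m(y)=\mathbb E_{y'\sim P_{\rm model}}u(y,y'),\qquad \widehat u_m(y)=\frac1n\sum_{i=1}^n u(y,y'_i).
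$$

We define $u_h$ in the same way from the human distribution $P_{\rm human}$. Given a nonempty candidate set $\mathcal H\subseteq\mathcal Y$, which may depend on the references, MBR decoding returns $\hat y\in\arg\max_{y\in\mathcal H}\widehat u_m(y)$.

### 2.2 Max-Average Utilities

> **Assumption 1** (Max-Average Representation). There are independent finite-valued coins $r=(r_1,\dots,r_{m+1})$, finite sets $\mathcal S_1,\dots,\mathcal S_m$ with $\prod_j|\mathcal S_j|\le S$, a feature map $F(y,r)\in\{0,1\}^B$ with $B\ge1$, and functions $\varphi_{y'}$ with values in $[0,1]$, such that
> $$
> u(y,y')=\mathbb E_{r_1}\max_{s_1\in\mathcal S_1}\cdots\mathbb E_{r_m}\max_{s_m\in\mathcal S_m}\mathbb E_{r_{m+1}}\ \varphi_{y'}\big(r,s,F(y,r)\big).\tag{1}
> $$

We call $S$ the *search size*. The maps $F$ and $\varphi$ are arbitrary, so a feature can be a contextual embedding produced by any network. The restriction is that the moves $s$ do not select the feature.

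**BERTScore precision.** The coin selects a candidate token, $F$ is its finite-precision embedding, and the move selects a reference token. After rescaling to $[0,1]$, Assumption 1 holds with $S$ equal to the maximum reference length.

**Nested matching.** Split strings of length $L$ recursively into equal parts, and score single tokens by any similarity in $[0,1]$. At a level with $k$ parts $y^1,\dots,y^k$, use one of

$$
\frac1k\sum_t u(y^t,y'^{\,t})\quad(\textit{fixed level}),\qquad \frac1k\sum_t\max_s u(y^t,y'^{\,s})\quad(\textit{free level}).
$$

Fixed levels describe named fields, and free levels describe greedily matched lists. Here $S\le L$.

**One-to-one matching.** A level may instead use the best permutation of its parts. The move is then the permutation, and the next coin selects a part. If such levels have bounded arity, then $S=L^{O(1)}$.

## 3 Analysis of MBR Decoding

### 3.1 Problem Setting

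We study

$$
\mathrm{Regret}_n=\max_{y\in\mathcal H}u_m(y)-u_m(\hat y).
$$

For $\mathcal H=\mathcal Y$, this is the regret against the optimum over the whole language. For a smaller set, it excludes the loss caused by missing candidates.

A *decoder* is any randomized map from $n$ references to $\mathcal Y$. It may depend on $u$ and use unlimited computation, and its regret is measured with $\mathcal H=\mathcal Y$. Let $n^*(\varepsilon,S,B)$ be the least $n$ such that every utility satisfying Assumption 1 has a decoder with expected regret at most $\varepsilon$ for all $P_{\rm model}$.

### 3.2 The Upper Bound on $\mathrm{Regret}_n$

By symmetrization, it suffices to show that a candidate cannot fit random signs. Let $\sigma\in\{\pm1\}^n$ be uniform. Fix payoffs $\varphi_1,\dots,\varphi_n$ and any map $F(\sigma,r)\in\{0,1\}^B$. Let $u_i(\sigma)$ be the value of (1) with payoff $\varphi_i(r,s,F(\sigma,r))$. We will bound $\mathbb E[\sigma_i u_i(\sigma)]$ for a uniform index $i$.

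Put $M=\log S$ and assume $M\ge7$. After deleting trivial maxima, and adding a dummy binary move if none remains, we have $1\le m\le M/\log2$.

**Outline.** One player is told $\sigma_i$ and plays optimally. A second player is told an independent sign and tries to imitate the first. If both earn nearly the same payoff, then $u_i$ is nearly uncorrelated with $\sigma_i$.

The imitator predicts moves from the optimal plays at $K$ other indices. For a typical $K$, its error in relative entropy is about $M/\log(n/B)$. This is much larger than one, so an attempt rarely succeeds. However, a failed attempt is invisible to summaries of $\sigma$ much smaller than $K$. The imitator can therefore continue from the point of failure with a smaller $K$. There is room for $M^{1/8}$ attempts, which tolerates an error of order $\log M$.

**Plays.** A *prefix* at round $j$ is a tuple $t=(i,c,s_1,\dots,s_{j-1})$ with $c\in\{\pm1\}$. A complete prefix has payoff

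$$
\varphi(t)=\mathbb 1[c=1]\,\varphi_i(r,s,F(\sigma,r)).
$$

Set $V_{m+1}=\varphi$ and $V_j(t)=\max_s\mathbb E[V_{j+1}(ts)\mid\sigma,r_{\le j}]$. Take $\sigma,r,i$ independent. The *optimal play* is $\tau_0=(i,\sigma_i)$ and $\tau_j=\tau_{j-1}s_j$, where $s_j$ is the first maximizer.

Let $\tau^1,\dots,\tau^K$ be the optimal plays at independent uniform indices $i_1,\dots,i_K$, with the same $\sigma$ and $r$. Define

$$
g(K)=\tfrac1K H(\tau^1_m,\dots,\tau^K_m\mid r,i_1,\dots,i_K)\in[0,M+1].
$$

This function is nonincreasing by Lemma 4 in Appendix B.

**Sketches.** A *sketch of size $b$* is a pair $W=(r,W^\circ)$, where $W^\circ$ is a function of $(\sigma,r)$ with at most $e^b$ values. A *causal sketch* is a sequence $Z_j=(r_{\le j},Z_j^\circ)$ in which $Z_j^\circ$ is a function of $(\sigma,r_{\le j})$ and $Z_j$ determines $Z_{j-1}$. It has size $b$ if $Z_m^\circ$ has at most $e^b$ values.

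**Weights.** Weights record the part of the optimal play that has not yet been imitated. They are variables $\rho_j\in[0,1]$, where $\rho_j$ is a function of $(\sigma,r_{\le j},i)$ and $\rho_0=0$. Write $[f;X]$ for the signed measure $x\mapsto\mathbb E[f\,\mathbb 1_{X=x}]$, and $\nu^\pm$ for the positive and negative parts of a signed measure $\nu$. Define

$$
|\rho|=\mathbb E\rho_m,\qquad \mathrm{var}(\rho)=\sum_j\mathbb E|\rho_j-\rho_{j-1}|,\qquad
\mathrm{def}_b(\rho)=\max_W\sum_j\big\|[\rho_j-\rho_{j-1};\tau_{j-1},W]^-\big\|,
$$

where $W$ ranges over sketches of size $b$. A small defect $\mathrm{def}_b$ means that the weights appear nondecreasing to every such sketch.

Let $U$ be independent and uniform on $(0,1]$, and put $\chi_j=\mathbb 1[U\le\rho_j]$. The *anticipation* of a causal sketch is

$$
\Gamma=\sum_{j=1}^m I(s_j;Z_m\mid\tau_{j-1},\chi_j,Z_j).
$$

We say that $Z$ is *$(b,\eta)$-screening* if the following holds for every $j$ and every sketch $W$ of size $b$. Redrawing $W$ from $P(W\mid Z_j)$ changes the law of $(\tau_j,\chi_1,\dots,\chi_j,Z_j,W)$ by at most $\eta$ in $\ell_1$ norm.

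> **Lemma 1** (A Causal Sketch with Small Anticipation). Let $K_0\ge Q\ge3$ be integers, and let $v\ge\max\{1,\mathrm{var}(\rho)\}$. There is a causal sketch of size $3MQK_0$ that is $(6MK_0/Q,\ 15MQ^{-1/4})$-screening and satisfies
> $$
> \Gamma\le3+\frac{3\,(g(K_0)-g(QK_0))+54\,v\log^2M}{\log Q}.
> $$

The proof is in Appendix C.

**Plans.** A *plan of size $b$* consists of a sketch $W$ of size $b$ that determines $F(\sigma,r)$, together with functions $\Phi_j(t,W)\in[0,1]$ such that

$$
\mathbb E[\Phi_j(t,W)\mid\sigma,r_{\le j}]\le V_j(t)\quad\text{for all }j\le m\text{ and all prefixes }t\text{ at round }j.\tag{2}
$$

Thus $\Phi_j$ is a payoff that can be secured from round $j$ onward. Its loss is

$$
\mathrm{loss}(\rho,\Phi)=\mathbb E[\rho_m\varphi(\tau_m)]-\sum_j\mathbb E[(\rho_j-\rho_{j-1})\Phi_j(\tau_{j-1},W)].
$$

> **Lemma 2** (One Attempt). Let $Z$ be a causal sketch of size $b$ that is $(b',\eta)$-screening and has anticipation $\Gamma$. Suppose that $\mathrm{def}_b(\rho)\le\Delta\le1/(8m)$, and put $\epsilon_0=\Delta+m\eta$. There are weights $\rho'\le\rho$ with the following properties.
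> 1. If $|\rho|>0$, then $|\rho'|\le|\rho|\,\big(1-e^{-(\Gamma+2)/|\rho|}\big)$.
> 2. $\mathrm{var}(\rho')\le\mathrm{var}(\rho)+8\sqrt m$.
> 3. $\mathrm{def}_{b'}(\rho')\le5m\epsilon_0$.
> 4. For every plan $\Phi'$ of size $b'$, some plan $\Phi$ of size $b+b'$ satisfies $\mathrm{loss}(\rho,\Phi)\le\mathrm{loss}(\rho',\Phi')+6m\epsilon_0$.

The proof is in Appendix D. Alternating the two lemmas gives the main estimate, which is proved in Appendix E.

> **Lemma 3** (Correlation with Random Signs). For each $\varepsilon\in(0,1)$ there is $M_0(\varepsilon)$ such that, if $M\ge M_0(\varepsilon)$ and $\log(n/B)\ge 480M/(\varepsilon\log M)$, then $\mathbb E[\sigma_iu_i(\sigma)]\le\varepsilon$.

> **Theorem 1** (Regret Upper Bound for MBR Decoding). For each $\varepsilon\in(0,1)$ there is $S_0(\varepsilon)$ with the following property. Suppose that Assumption 1 holds, $S\ge S_0(\varepsilon)$, and
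> $$
> n\ge B\,S^{2000/(\varepsilon\log\log S)}.\tag{3}
> $$
> Then $\mathbb E[\mathrm{Regret}_n]\le\varepsilon$ for every $P_{\rm model}$ and every candidate set. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
> $$
> \mathrm{Regret}_n\le\varepsilon+\sqrt{\tfrac2n\log\tfrac1\delta}.
> $$

The proof is in Appendix F. Condition (3) involves neither $|\mathcal Y|$ nor the number of terms in the averages.

### 3.3 The Lower Bound on $\mathrm{Regret}_n$

> **Theorem 2** (Regret Lower Bound for Every Decoder). Let $d,B\ge1$ be integers and let $q\ge2$ be a power of two. There is a utility satisfying Assumption 1 with $S=q^d$ such that every decoder has, for some $P_{\rm model}$,
> $$
> \mathbb E[\mathrm{Regret}_n]\ge\frac14\Big(1-\frac1q\Big)^d\Big(1-\frac n{B2^d}\Big).
> $$
> For $B=1$, the utility is nested matching on binary strings of length $q^{2d+1}$, with exact token match.

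> **Corollary 1** (Sample Complexity). Fix $\varepsilon\in(0,1/4)$. As $S\to\infty$, uniformly in $B$,
> $$
> B\,S^{(\log2-o(1))/\log\log S}\ \le\ n^*(\varepsilon,S,B)\ \le\ \Big\lceil B\,S^{2000/(\varepsilon\log\log S)}\Big\rceil .
> $$

In particular, the worst case over nested matching utilities on binary strings of length at most $L$ is $L^{\Theta(1/\log\log L)}$. The next result explains why Theorem 1 is not stated as a constant times $n^{-1/2}$.

> **Corollary 2** (No Uniform Polynomial Rate). Let $\alpha>0$ and $C(S)=S^{o(1)}$. No choice of decoders guarantees expected regret at most $C(S)\,n^{-\alpha}$ for all $n$, all $S$, all utilities satisfying Assumption 1 with $B=1$, and all models.

These three results are proved in Appendix G.

### 3.4 On the Effect of the Training Dataset Size

Ichihara et al. (2025) also consider a model equal to the empirical distribution of a training set $D$ drawn from $P_{\rm human}$. The same threshold governs both stages.

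> **Corollary 3** (Training Data and References). In this setting, measure regret with $u_h$. Under the assumptions of Theorem 1, if $|D|$ also satisfies (3), then MBR decoding has expected regret at most $2\varepsilon$. Theorem 2 holds, for some $P_{\rm human}$, with $\min\{n,|D|\}$ in place of $n$.

The two parts are proved in Appendices F and G.

## 4 Analysis of Interactive Proofs

An *oblivious public-coin proof* certifies that $\sigma_i=1$ for a string $\sigma\in\{\pm1\}^n$ as follows.

1. The verifier draws independent coins $r_1,\dots,r_{m+1}$ and obtains a $B$-bit summary $F(\sigma,r)$.
2. In round $j\le m$, the verifier reveals $r_j$. The prover, who knows $\sigma$ and $i$, answers with a message of a length fixed in advance.
3. The verifier decides from $i$, the coins, the messages and the summary.

The proof has *gap* $\gamma$ if, for some $c$, the optimal acceptance probability is at least $c$ whenever $\sigma_i=1$ and at most $c-\gamma$ whenever $\sigma_i=-1$.

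This model contains verifiers that query an arbitrary encoding of $\sigma$ at locations determined by their coins. It also contains streaming verifiers that read $\sigma$ before $i$, keep $B$ bits, and then use their coins as challenges.

> **Theorem 3** (Optimality of Sum-Check). Fix $\gamma\in(0,1]$ and put $\ell=\log(n/B)$. If $\ell$ is sufficiently large in terms of $\gamma$, the prover in every oblivious public-coin proof with gap $\gamma$ sends more than
> $$
> \frac{\gamma}{2000}\,\ell\log\ell
> $$
> bits. The sum-check protocol has gap at least $3/8$ with $O(\ell\log\ell)$ bits from the prover.

The proof is in Appendix H. The lower bound counts only the prover's bits. The numbers of rounds and coins, the encoding length and the computation are all unrestricted.

Sum-check uses about $\ell$ rounds, and its field has size about $\ell$ so that the errors of these rounds can be added up. Theorem 3 shows that no protocol in this model avoids the resulting factor $\log\ell$.

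## 5 Performance Comparison

The table lists the number of references for a fixed small regret.

| Utility | References | Source |
|---|---|---|
| Positive-definite kernel | $O(1)$ | Ichihara et al. (2025) |
| Max-average | $O(BS^2)$ | Contraction (Appendix A) |
| Max-average, worst case | $B\,S^{\Theta(1/\log\log S)}$ | Corollary 1 |

The last quantity grows faster than every power of $\log S$ and more slowly than every positive power of $S$. Nested maxima therefore destroy the uniform guarantee for kernels, but they cost far less than the size of the search suggests.

## 6 Conclusions

For a fixed regret below $1/4$, we determined the worst-case sample complexity of MBR decoding with max-average utilities, up to a constant factor in the exponent. At this precision, no decoder improves on maximizing the empirical utility. The same estimate shows that sum-check has optimal communication among oblivious public-coin proofs with a constant gap.

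## 7 Limitations

**Assumptions.** Assumption 1 does not allow minima, or maxima that select a feature of the candidate. We therefore obtain no useful bound for BERTScore recall or $F_1$, or for general cross-encoders. Theorem 3 does not cover challenges that depend on $i$, or summaries that depend on $i$ or on the prover's messages.

**Aspects not considered.** The results are asymptotic and the constants are large. The utilities behind Corollary 1 are nested to a depth of order $\log S/\log\log S$, whereas common metrics are shallow. We do not determine the optimal dependence on $\varepsilon$, and we do not address the cost of searching over candidates.

## References

- W. Aiello and J. Håstad. 1991. Statistical zero-knowledge languages can be recognized in two rounds. *JCSS*.
- A. Carmel and R. Krauthgamer. 2025. Stable coresets: Unleashing the power of uniform sampling. arXiv:2509.22189.
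- A. Chakrabarti, G. Cormode, A. McGregor, J. Thaler, and S. Venkatasubramanian. 2019. Verifiable stream computation and Arthur–Merlin communication. *SIAM J. Comput.*
- L. Chen, S. Goldwasser, K. Lyu, G. Rothblum, and A. Rubinstein. 2019. Fine-grained complexity meets IP = PSPACE. *SODA*.
- Y. Chen, W. Gantt, T. Chen, A. White, and B. Van Durme. 2023. A unified view of evaluation metrics for structured prediction. *EMNLP*.
- G. Cormode, J. Thaler, and K. Yi. 2011. Verifying computations with streaming interactive proofs. *PVLDB*.
- B. Eikema and W. Aziz. 2022. Sampling-based approximations to minimum Bayes risk decoding for neural machine translation. *EMNLP*.
- L. Fortnow. 1987. The complexity of perfect zero-knowledge. *STOC*.
- T. Gur and R. Rothblum. 2017. A hierarchy theorem for interactive proofs of proximity. *ITCS*.
- T. S. Han. 1978. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*.
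- P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. 2010. The communication complexity of correlation. *IEEE Trans. Inf. Theory*.
- Y. Ichihara, Y. Jinnai, K. Ariu, T. Morimura, and E. Uchibe. 2025. Theoretical guarantees for minimum Bayes risk decoding. arXiv:2502.12685.
- H. Kamigaito, H. Deguchi, Y. Sakai, K. Hayashi, and T. Watanabe. 2024. Theoretical aspects of bias and diversity in minimum Bayes risk decoding. arXiv:2410.15021.
- H. Klauck and V. Prakash. 2013. Streaming computations with a loquacious prover. *ITCS*.
- S. Kumar and W. Byrne. 2004. Minimum Bayes-risk decoding for statistical machine translation. *HLT-NAACL*.
- C. Lund, L. Fortnow, H. Karloff, and N. Nisan. 1992. Algebraic methods for interactive proof systems. *JACM*.
- M. Mohri, A. Rostamizadeh, and A. Talwalkar. 2018. *Foundations of Machine Learning*, 2nd edition. MIT Press.
- A. Montanari. 2008. Estimating random variables from random sparse observations. *European Trans. Telecommunications*.
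- P. Raghavendra and N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- S. Sabato and N. Tishby. 2012. Multi-instance learning with any hypothesis class. *JMLR*.
- F. Trabelsi, D. Vilar, M. Finkelstein, and M. Freitag. 2024. Efficient minimum Bayes risk decoding using low-rank matrix completion algorithms. arXiv:2406.02832.
- T. Zhang, V. Kishore, F. Wu, K. Weinberger, and Y. Artzi. 2020. BERTScore: Evaluating text generation with BERT. *ICLR*.

## A Related Works

**Analysis of MBR decoding.** Ichihara et al. (2025) is the closest work. Kamigaito et al. (2024) decompose the error into bias and diversity. Trabelsi et al. (2024) reduce the number of utility evaluations, which is a different resource from the number of references. Carmel and Krauthgamer (2025) study uniform sampling for medians in metrics that embed into $\ell_1$.

**Generalization through maxima.** The Rademacher complexity of a maximum is at most the sum of the complexities of its arguments (Mohri et al., 2018). Together with convexity and the finite-class bound, this gives $O(S\sqrt{B/n})$ for (1). Sabato and Tishby (2012) show that one maximum over a bag costs only logarithmic factors in the bag size. When there are $\log_2S$ binary maxima, even a constant loss at each one gives a polynomial in $S$.

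**Interactive proofs.** Cormode et al. (2011) use sum-check with streaming verifiers. Klauck and Prakash (2013), Chakrabarti et al. (2019), and Gur and Rothblum (2017) study the role of the number of rounds in related models. Lower bounds of the form $n^{\Omega(1/m)}$ become trivial at $m\approx\log n$ rounds. Chen et al. (2019) encode interactive proofs as alternating max-average similarities. The construction for Theorem 2 follows this idea and uses the standard sum-check analysis.

**Techniques.** Revealing random coordinates to remove correlations is the pinning method (Montanari, 2008; Raghavendra and Tan, 2012), and Lemma 5 is a variant of it. Sampling a prover's moves from conditional laws goes back to Fortnow (1987) and Aiello and Håstad (1991). Repeatedly covering the remainder of a target distribution resembles the rejection sampler of Harsha et al. (2010). The new steps here are the bound on total anticipation in Lemma 1 and the continuation after failure in Lemma 2.

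## B Useful Lemmas

We use the chain rule, the log-sum inequality, and Pinsker's inequality $\|P-P'\|^2\le2\,\mathrm{KL}(P\|P')$. We also use Han's inequality (Han, 1978): the joint entropy of $K+1$ variables is at most $1/K$ times the sum of the entropies of their $K$-element subfamilies.

> **Lemma 4.** Let the pairs $(A_l,C_l)_{l\ge0}$ be exchangeable given $r$, with $C_l$ finite-valued. Put $h(K)=\frac1KH(C_{1..K}\mid A_{1..K},r)$. Then
> $$
> 0\le I(A_0;C_{1..K}\mid A_{1..K},r)\le K\,(h(K)-h(K+1)).
> $$

*Proof.* The information equals $Kh(K)-H(C_{1..K}\mid A_{0..K},r)$. By Han's inequality and exchangeability, the last entropy is at least $\frac K{K+1}H(C_{0..K}\mid A_{0..K},r)=Kh(K+1)$. ∎

We also need an averaging bound. Let $f$ be nonincreasing with values in $[0,f_{\max}]$, and let $K'=K'(K)$ be integers with $0\le K'\le xK$. Then

$$
\sum_{K\ge1}\frac{f(K)-f(K+K')}K\le2f_{\max}\log(1+x).\tag{4}
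$$

Indeed, the increment $f(k)-f(k+1)$ occurs only when $(k+1)/(1+x)\le K\le k$. Since $1/K\le2\log(1+1/K)$, its total coefficient is at most $2\log(1+x)$.

## C Proof of Lemma 1

Let $\omega_0=(i,U)$, and let $\omega_1,\omega_2,\dots$ be independent copies of it. For each $l$, form the optimal play and the indicators $\chi$ from $\omega_l$, using the same $\sigma$ and $r$. Put

$$
X^l_j=(\omega_l,\tau^l_j,\chi^l_1,\dots,\chi^l_j),\qquad Z_j^K=(r_{\le j},X_j^1,\dots,X_j^K),
$$

and drop the superscript when $l=0$. Given $\omega_l$, the variable $X_m^l$ is determined by a sign, the moves and $m$ bits. These take at most $2^{m+1}e^M\le e^{3M}$ values. Hence, once $\omega_1,\dots,\omega_K$ are fixed, $Z^K$ is a causal sketch of size $3MK$.

The coins $r_{>j}$ are independent of $r_{\le j}$ and all the $X^l_j$ jointly. We may therefore condition on all of $r$ in any entropy that involves only these variables.

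> **Lemma 5.** Let $\xi,\zeta$ be functions of $X_j$, with $\zeta$ finite-valued, and put $f(K)=H(\zeta\mid\xi,Z_j^K)$. Let $W=(r,W^\circ)$, where $W^\circ$ is a function of $(\sigma,r,\omega_1,\dots,\omega_K)$ with at most $e^b$ values. For every $K'\ge1$,
> $$
> I(\zeta;W\mid\xi,Z^K_j)\le f(K)-f(K+K')+b/K'.
> $$

*Proof.* Let $\boldsymbol\xi,\boldsymbol\zeta$ collect the copies numbered $K+1,\dots,K+K'$. Each copy has the same joint law with $(Z^K_j,W)$ as $(\xi,\zeta)$. Thus

$$
K'H(\zeta\mid\xi,Z_j^K,W)\ge H(\boldsymbol\zeta\mid\boldsymbol\xi,Z^K_j,W)\ge H(\boldsymbol\zeta\mid\boldsymbol\xi,Z_j^K,r)-b.
$$

Expand the last entropy by the chain rule. Each of its $K'$ terms conditions on its own $\xi$, on $r$, and on functions of fewer than $K+K'$ other copies of $X_j$. Each term is therefore at least $f(K+K')$. ∎

Draw $K$ from $\{K_0,\dots,QK_0-1\}$ with probability proportional to $1/K$. The normalizing sum is at least $\log Q\ge1$. Write $Z=Z^K$.

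**Decomposing the anticipation.** Let $\beta_j=\chi_j\oplus\chi_{j-1}$, so that $P(\beta_j=1)=\mathbb E|\rho_j-\rho_{j-1}|$. A bit of mean $p$ has entropy at most $p\log(m+1)+1/m$. Hence

$$
h_\beta:=\sum_jH(\beta_j)\le v\log(m+1)+1\le2v\log M.
$$

Let $c_j$ be the $j$-th term of $\Gamma$, and put $\psi_j=I(\tau_j,\chi_j;Z_m\mid Z_j)$. The chain rule gives

$$
\begin{aligned}
\psi_{j-1}&=I(\tau_{j-1},\chi_{j-1};Z_j\mid Z_{j-1})+I(\tau_{j-1},\chi_{j-1};Z_m\mid Z_j)\\
&\le I(X_{j-1};Z_j\mid Z_{j-1})+I(\tau_{j-1},\chi_j,\beta_j;Z_m\mid Z_j)\\
&=I(X_{j-1};Z_j\mid Z_{j-1})+\psi_j-c_j+I(\beta_j;Z_m\mid\tau_{j-1},\chi_j,Z_j).
\end{aligned}
$$

Since $\psi_m=0$ and $\psi_0\ge0$, summation yields

$$
\Gamma\le\sum_jI(X_{j-1};Z_j\mid Z_{j-1})+\sum_jI(\beta_j;Z_m\mid\tau_{j-1},\chi_j,Z_j).\tag{5}
$$

**The first sum.** Put $G(K)=\frac1KH(X_m^{1..K}\mid r,\omega_{1..K})$. Then $g\le G\le g+h_\beta$.

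For each $j\ge1$, apply Lemma 4 with $A_l=X^l_{j-1}$ and $C_l=(\chi_j^l,s_j^l)$. Apply it once more with $A_l=\omega_l$ and $C_l=\sigma_{i_l}$. By the chain rule, the resulting $m+1$ functions $h$ add up to $G$. The first sum in (5) is therefore at most $K(G(K)-G(K+1))$. Its mean over $K$ is at most

$$
\frac{g(K_0)-g(QK_0)+h_\beta}{\log Q}.
$$

**The second sum.** Apply Lemma 5 with $\zeta=\beta_j$, $\xi=(\tau_{j-1},\chi_j)$ and $K'=\lceil3Mm\rceil K$. Let $W^\circ$ consist of the signs, moves and indicators of the $K$ plays, so that $b=3MK$ and $b/K'\le1/m$. By (4), the mean of the second sum is at most

$$
1+\frac{2h_\beta\log(2+3Mm)}{\log Q}\le1+\frac{6h_\beta\log M}{\log Q}.
$$

Thus the mean of $\Gamma$ is at most one third of the bound claimed in the lemma.

**Screening.** Put $b'=6MK_0/Q$. For fixed $K$ and $\omega_1,\dots,\omega_K$, let $J_j$ be the largest value of $I(X_j;W\mid Z_j)$ over sketches $W$ of size $b'$. Lemma 5 allows this maximizing sketch to depend on $\omega_1,\dots,\omega_K$.

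Apply that lemma with $\xi=\omega_0$, with $\zeta$ the sign, moves and indicators in $X_j$, and with $K'=\lfloor K/\sqrt Q\rfloor\ge K/(2\sqrt Q)$. The variable $\omega_0$ is independent of $(W,Z_j)$. Using (4), we obtain

$$
\mathbb EJ_j\le\frac{6M}{\sqrt Q}+\frac{12M}{\sqrt Q},\qquad\text{so}\qquad\mathbb E\sum_jJ_j\le\frac{36M^2}{\sqrt Q}.
$$

**Fixing the sketch.** Every information term above conditions on $\omega_1,\dots,\omega_K$, so it is an average over their values. By Markov's inequality, some fixed $K,\omega_1,\dots,\omega_K$ makes both $\Gamma$ and $\sum_jJ_j$ at most three times their means. Pinsker's inequality then gives screening with $\eta=\sqrt{216}\,MQ^{-1/4}\le15MQ^{-1/4}$. ∎

## D Proof of Lemma 2

**Construction.** We work with measures on pairs consisting of a prefix and a value of $Z_m$. A star marks a measure taken after the move. A bar over a measure with index $j$ denotes its marginal on the prefix and $Z_j$. Define

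$$
R_j=[\rho_j;\tau_{j-1},Z_m],\qquad R_j^*=[\rho_j;\tau_j,Z_m],\qquad\nu_j=R_j-R_{j-1}^*.
$$

By assumption, $\sum_j\|\nu_j^-\|\le\Delta$. Consequently $\sum_j\|\nu_j\|\le|\rho|+2\Delta\le2$.

Let $\pi_j(s\mid t,Z_j)=\bar R_j^*(ts,Z_j)/\bar R_j(t,Z_j)$, with an arbitrary probability distribution where the denominator vanishes. Starting from $\mu_0^*=0$, define

$$
\lambda_j=\mu^*_{j-1}+\nu_j^+,\qquad\kappa_j=\min\{1,\bar R_j/\bar\lambda_j\},\qquad\mu_j=\kappa_j\lambda_j,\qquad\mu_j^*=\mu_j\otimes\pi_j,
$$

with $\kappa_j=1$ where $\bar\lambda_j=0$. In words, the imitator receives new mass, discards whatever exceeds the target given the information available at round $j$, and then moves.

Put $\theta_j=(1-\bar\lambda_j/\bar R_j)_+$, with $\theta_j=0$ where $\bar R_j=0$. Then

$$
\bar\mu_j=(1-\theta_j)\bar R_j,\qquad\bar\mu_j^*=(1-\theta_j)\bar R^*_j.\tag{6}
$$

The new weights are $\rho'_j=\theta_j(\tau_{j-1},Z_j)\,\rho_j$.

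**Part 1.** For nonnegative measures, let $\mathcal K(R\|\mu)=\sum(R\log(R/\mu)-R+\mu)$. We follow this quantity from $(R^*_{j-1},\mu^*_{j-1})$ to $(R_j^*,\mu_j^*)$ in four steps.

1. Adding $\nu_j^+$ to both arguments does not increase it, by the log-sum inequality.
2. Removing $\nu_j^-$ from the first argument gives $(R_j,\lambda_j)$. At each point, the increase is
$$
\int_{R_j}^{R_j+\nu_j^-}\log\frac{\lambda_j}x\,dx\le\int_0^{\nu_j^-}\sqrt{\frac{\lambda_j}x}\,dx=2\sqrt{\lambda_j\nu_j^-}.
$$
Since $\|\lambda_j\|\le2$, these increases total at most $2\sqrt{2m\Delta}\le1$ over all points and rounds.
3. Replacing $\lambda_j$ by $\mu_j$ adds the sum of $\bar R_j\log(\bar\lambda_j/\bar R_j)-(\bar\lambda_j-\bar R_j)$ over the points where $\kappa_j<1$. Each term is nonpositive.
4. The move adds $P(\chi_j=1)\,I(s_j;Z_m\mid\tau_{j-1},Z_j,\chi_j=1)$, which is at most the $j$-th term of $\Gamma$.

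Hence $\mathcal K(R^*_m\|\mu^*_m)\le\Gamma+1$. By the log-sum inequality,

$$
|\rho|\log\frac{|\rho|}{\|\mu_m^*\|}\le\Gamma+1+|\rho|\le\Gamma+2.
$$

By (6), $\|\mu^*_m\|=|\rho|-|\rho'|$. This proves Part 1.

**Part 2.** We have $\rho_1'\le\rho_1$, and for $j\ge2$,

$$
|\rho'_j-\rho'_{j-1}|\le|\rho_j-\rho_{j-1}|+\rho_{j-1}|\theta_j-\theta_{j-1}|.
$$

Fix $j\ge2$. Let $A$ and $a$ be the marginals of $R^*_{j-1}$ and $\mu^*_{j-1}$ on the prefix and $Z_j$. Put $x_j=(1-a/A)_+$, with $x_j=0$ where $A=0$. Then

$$
Ax_j=(A-a)_+,\qquad\bar R_j\theta_j=\big(A-a-\overline{\nu_j^-}\big)_+,\qquad\|A-\bar R_j\|\le\|\nu_j\|.
$$

It follows that

$$
\mathbb E[\rho_{j-1}|x_j-\theta_j|]\le2\|\nu_j\|,\qquad\mathbb E[\rho_{j-1}x_j^2]\le\mathbb E[\rho_j\theta_j^2]+5\|\nu_j\|.\tag{7}
$$

Now fix the prefix and $Z_{j-1}$, and sum over $Z_j$. By (6),

$$
\sum Ax_j\ge\sum(A-a)=\theta_{j-1}\sum A.
$$

Thus $\mathbb E[\rho_{j-1}\theta_{j-1}(x_j-\theta_{j-1})]\ge0$. Together with (7), this gives

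$$
\mathbb E[\rho_{j-1}(x_j-\theta_{j-1})^2]\le\mathbb E[\rho_j\theta_j^2]-\mathbb E[\rho_{j-1}\theta_{j-1}^2]+5\|\nu_j\|.
$$

The right side sums over $j$ to at most $11$. By Cauchy–Schwarz and (7), the variation increases by at most $\sqrt{11m}+4\le8\sqrt m$.

**Part 3.** Fix a sketch $W$ of size $b'$. We run the same construction, with the same $\kappa_j$ and $\pi_j$, on signed measures that also record $W$. Put $\tilde\nu_j=[\rho_j-\rho_{j-1};\tau_{j-1},Z_m,W]$ and $\tilde\mu^*_0=0$, and define

$$
\tilde\lambda_j=\tilde\mu^*_{j-1}+\tilde\nu_j,\qquad\tilde\mu_j=\kappa_j\tilde\lambda_j,\qquad\tilde\mu^*_j=\tilde\mu_j\otimes\pi_j,\qquad T_j=(1-\kappa_j)\tilde\lambda_j.
$$

Here $T_j$ is the discarded mass.

*Claim.* The marginal of $\tilde\lambda_j$ on (prefix, $Z_j$, $W$) is within $\epsilon_0$ of $\bar\lambda_j\otimes P(W\mid Z_j)$.

To see this, note that $\tilde\lambda_j$ is a sum over $k\le j$ of the measures $\tilde\nu_k$, each passed through a substochastic kernel on prefixes that depends only on $Z_j$. The measure $\lambda_j$ is obtained from the $\nu_k^+$ by the same kernels. The relevant marginal of $\tilde\nu_k$ is $[\chi_k-\chi_{k-1};\tau_{k-1},Z_j,W]$. By screening at round $j$, it is within $\eta$ of

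$$
[\chi_k-\chi_{k-1};\tau_{k-1},Z_j]\otimes P(W\mid Z_j).
$$

The first factor is a marginal of $\nu_k$, and replacing $\nu_k$ by $\nu_k^+$ costs at most $\|\nu_k^-\|$. Substochastic kernels do not increase the norm, so summing over $k$ proves the claim.

The claim has two consequences. First, the marginal of $T_j$ on (prefix, $W$) is within $\epsilon_0$ of a nonnegative measure. Second, by (6) and one more use of screening, the marginals on (prefix, $W$) satisfy

$$
\big\|\tilde\mu_j^*-[\rho_j-\rho'_j;\tau_j,W]\big\|\le\epsilon_0+\eta\le2\epsilon_0.\tag{8}
$$

Summing over the last move gives the same bound for $\tilde\mu_j$, with $\tau_{j-1}$ in place of $\tau_j$. Since $T_j=\tilde\mu^*_{j-1}+\tilde\nu_j-\tilde\mu_j$, the marginals on (prefix, $W$) also satisfy

$$
\big\|T_j-[\rho'_j-\rho'_{j-1};\tau_{j-1},W]\big\|\le4\epsilon_0.\tag{9}
$$

The negative part of $[\rho'_j-\rho'_{j-1};\tau_{j-1},W]$ therefore has norm at most $5\epsilon_0$. This proves Part 3.

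**Part 4.** Let $W$ be the sketch of $\Phi'$. Put $\Phi_{m+1}=\varphi$ and

$$
\Phi_j(t)=\kappa_j(t,Z_j)\sum_s\pi_j(s\mid t,Z_j)\,\Phi_{j+1}(ts)+(1-\kappa_j(t,Z_j))\,\Phi'_j(t,W).
$$

These functions take values in $[0,1]$ and are determined by $(Z_m,W)$, which is a sketch of size $b+b'$. For a fixed prefix, both $\kappa_j$ and $\pi_j$ are functions of $(\sigma,r_{\le j})$. Backward induction therefore gives (2).

By construction,

$$
\langle\tilde\lambda_j,\Phi_j\rangle=\langle\tilde\mu_j^*,\Phi_{j+1}\rangle+\langle T_j,\Phi_j'\rangle.
$$

Summing over $j$ gives

$$
\sum_j\langle\tilde\nu_j,\Phi_j\rangle=\langle\tilde\mu^*_m,\varphi\rangle+\sum_j\langle T_j,\Phi'_j\rangle.
$$

Both $\varphi$ and $\Phi'_j$ depend only on the prefix and $W$. By (8) and (9), the right side is at least

$$
\mathbb E[(\rho_m-\rho_m')\varphi(\tau_m)]+\sum_j\mathbb E[(\rho_j'-\rho'_{j-1})\Phi'_j(\tau_{j-1},W)]-(4m+2)\epsilon_0.
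$$

Subtracting from $\mathbb E[\rho_m\varphi(\tau_m)]$ proves Part 4. ∎

## E Proof of Lemma 3

All asymptotics are as $M\to\infty$ with $\varepsilon$ fixed, uniformly in the other data. Set

$$
\varepsilon'=\frac\varepsilon3,\qquad\ell=\frac{160M}{\varepsilon'\log M},\qquad N=\lceil M^{1/8}\rceil,\qquad Q=\lfloor e^{\ell/(5N)}\rfloor,\qquad\eta=15MQ^{-1/4}.
$$

Then $n\ge BQ^{5N}$, and $\log Q$ has order $M^{7/8}/\log M$. Put $b_p=6MBQ^{2p}$.

**Choice of scales.** The $2N$ differences $g(BQ^{2p-1})-g(BQ^{2p})$, for $1\le p\le2N$, are nonnegative and sum to at most $M+1$. Hence there are $p_1>\dots>p_N$ for which the difference is at most $(M+1)/N$.

**The attempts.** Start from the weights $\rho^0_j=1$ for $j\ge1$, which have variation one and defect zero. At attempt $k$, apply Lemma 1 to $\rho^{k-1}$ with $K_0=BQ^{2p_k-1}$. The resulting sketch has size $b_{p_k}/2$ and is $(b_{p_k-1},\eta)$-screening. Lemma 2 then produces $\rho^k$.

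Since $p_{k+1}\le p_k-1$, Part 3 controls the defect at the size needed for the next attempt. The quantity $\epsilon_0$ starts at $m\eta$ and grows by a factor of at most $6m$ per attempt. Because $N\log(6m)=o(\log Q)$, we have

$$
N(6m)^{N+1}m\eta=o(1).\tag{10}
$$

In particular, the hypothesis $\Delta\le1/(8m)$ holds at every attempt for large $M$.

By Part 2, all variations are at most $v=1+8N\sqrt m$. Therefore $v\log^2M/\log Q=O(M^{-1/4}\log^3M)=o(1)$. At every attempt, for large $M$,

$$
\Gamma+2\le5+o(1)+\frac{3(M+1)}{N\log Q}=\Big(\frac{15}{160}+o(1)\Big)\varepsilon'\log M\le\frac{\varepsilon'}{10}\log M.
$$

By Part 1, whenever $|\rho^{k-1}|\ge\varepsilon'$, we have $|\rho^k|\le(1-M^{-1/10})|\rho^{k-1}|$. The masses never increase, and $NM^{-1/10}\to\infty$. Hence $|\rho^N|\le\varepsilon'$.

**The plan.** The zero plan, with sketch $(r,F(\sigma,r))$, has size $b_0$ and has loss at most $\varepsilon'$ for $\rho^N$. Apply Part 4 for $k=N,\dots,1$. The sizes are admissible because $b_{p-1}+b_p/2\le b_p$. By (10), we obtain a plan $(W,\Phi)$ of size $b_{2N}$ with

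$$
\mathbb E\varphi(\tau_m)-\mathbb E\Phi_1(\tau_0,W)=\mathrm{loss}(\rho^0,\Phi)\le\varepsilon'+o(1).
$$

The signs are independent of one another and of $r$, so

$$
I(\sigma_i;W\mid i)\le\frac{I(\sigma;W)}n\le\frac{b_{2N}}n\le\frac{6M}Q=o(1).
$$

By Pinsker's inequality, replacing $\sigma_i$ in $\tau_0$ by an independent uniform sign $c$ changes $\mathbb E\Phi_1$ by $o(1)$. By (2),

$$
\mathbb E\Phi_1((i,c),W)\le\mathbb EV_1((i,c))=\tfrac12\mathbb Eu_i(\sigma).
$$

Finally, $\mathbb E\varphi(\tau_m)=\mathbb E[\mathbb 1_{\sigma_i=1}u_i(\sigma)]$. Therefore

$$
\mathbb E[\sigma_iu_i(\sigma)]=2\,\mathbb E\varphi(\tau_m)-\mathbb Eu_i(\sigma)\le2\varepsilon'+o(1)\le\varepsilon.\qquad∎
$$

## F Proof of Theorem 1

For every candidate set,

$$
\mathrm{Regret}_n\le\Xi:=\max_{y\in\mathcal Y}(u_m-\widehat u_m)(y)+\max_{y\in\mathcal Y}(\widehat u_m-u_m)(y).
$$

Standard symmetrization (Mohri et al., 2018) gives

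$$
\mathbb E\,\Xi\le4\,\mathbb E\max_{y}\frac1n\sum_i\sigma_iu(y,y_i').
$$

Fix the references and let $y(\sigma)$ attain this maximum. Apply Lemma 3 with accuracy $\varepsilon/4$, with $\varphi_i=\varphi_{y'_i}$ and $F(\sigma,r)=F(y(\sigma),r)$. Condition (3) implies its hypothesis, so $\mathbb E\,\Xi\le\varepsilon$.

Changing one reference changes $\Xi$ by at most $2/n$. McDiarmid's inequality gives $P(\Xi>\varepsilon+x)\le e^{-nx^2/2}$, which proves the second statement. ∎

For the upper bound in Corollary 3, the regret under $u_h$ is at most $\Xi$ plus the analogous quantity for the pair $(u_h,u_m)$. The argument above bounds the first expectation conditionally on $D$. It bounds the second when $D$ is taken as the sample. ∎

## G Proofs of Theorem 2 and Its Corollaries

**The utility.** First let $B=1$. Let $\mathbb F$ be the field with $q$ elements. Use nested matching with $2d+1$ levels of arity $q$: a free level followed by a fixed level, repeated $d$ times, and then one more fixed level. Index positions by $(s_1,z_1,\dots,s_d,z_d,\lambda)$, where $s_j,z_j\in\mathbb F$ and $\lambda:\mathbb F\to\mathbb F_2$ is $\mathbb F_2$-linear. The search size is $q^d$.

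For $i\in\{0,1\}^d$ and $c\in\{0,1\}$, let $x_{i,c}$ be the string whose token at this position is

$$
\lambda\Big(c+\sum_{j=1}^ds_j(z_j-i_j)\Big).
$$

For $f:\{0,1\}^d\to\{0,1\}$, let $\hat f$ be its multilinear extension over $\mathbb F$. Let $y_f$ have token $\lambda(\hat f(z))$ at the same position.

**A perfect candidate.** At the $j$-th free level, match each part of $y_f$ to the reference part whose index $s_j$ is the slope of the affine function

$$
w\mapsto\hat f(z_1,\dots,z_{j-1},w,i_{j+1},\dots,i_d).
$$

The sum telescopes to $f(i)+\sum_js_j(z_j-i_j)=\hat f(z)$. Thus

$$
u(y_f,x_{i,f(i)})=1.\tag{11}
$$

**No candidate fits both labels.** Fix any string $y$. Run the optimal strategies for $u(y,x_{i,0})$ and $u(y,x_{i,1})$ on the same coins, with moves $s_j$ and $s_j'$. Put

$$
\Delta_j=1+\sum_{k\le j}(s'_k-s_k)(z_k-i_k).
$$

Both moves precede $z_j$. If $\Delta_{j-1}\ne0$, at most one value of $z_j$ makes $\Delta_j=0$. So $\Delta_d\neq0$ with probability at least $(1-1/q)^d$. In that case the two reference tokens differ for half of the maps $\lambda$, while the candidate token is the same in both runs. Hence

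$$
u(y,x_{i,0})+u(y,x_{i,1})\le2-\tfrac12(1-1/q)^d.\tag{12}
$$

**The model.** Draw $f$ uniformly. Let $P_{\rm model}$ output $x_{i,f(i)}$ for a uniform $i$. By (11), the optimal expected utility is one.

Give the decoder the pair $(i,f(i))$ behind each reference, which can only help it. At least a fraction $1-n/2^d$ of the indices is unseen, and their labels remain uniform given the decoder's information. By (12), each unseen index has expected utility at most $1-\frac14(1-1/q)^d$. The claimed bound holds on average over $f$, and hence for some $f$.

For general $B$, let an output consist of $B$ binary strings and a pointer in $\{1,\dots,B\}$. The utility compares the strings selected by the pointer of the reference. The feature consists of the candidate's $B$ tokens at the sampled position. Use $B$ independent functions $f$ and a uniform pointer, and fill the unused strings of a reference with zeros. The same argument applies with $B2^d$ indices. ∎

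**Corollary 1.** The upper bound is Theorem 1. For the lower bound, choose $a\in(0,1)$ with $(1-a)^2>4\varepsilon$. Let $q$ be the least power of two with $q\ge d/a$, and take the largest $d$ with $q^d\le S$. Then $d=(1-o(1))\log S/\log\log S$. Theorem 2 gives regret above $\varepsilon$ for every $n\le aB2^d$. ∎

**Corollary 2.** Fix a power of two $q\ge2$ with $2/q<\alpha$, and take $n=2^{d-1}$. Since $1-1/q\ge2^{-2/q}$, the regret is at least $\frac18(2n)^{-2/q}$. As $d\to\infty$, we have $C(q^d)\,n^{-\alpha}=n^{-\alpha+o(1)}$, which is smaller. ∎

**The lower bound in Corollary 3.** Use the distribution above as $P_{\rm human}$. The references reveal at most $\min\{n,|D|\}$ indices, so the same calculation applies. ∎

## H Proof of Theorem 3

Let $\varphi_i$ be the verifier's decision. By backward induction, $u_i(\sigma)$ is the optimal acceptance probability. The gap therefore gives $\mathbb E[\sigma_iu_i(\sigma)]\ge\gamma/2$.

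Suppose that the prover sends at most $M=\gamma\ell\log\ell/2000$ bits, so that the search size is at most $e^M$. For large $\ell$, we have $M\ge\ell\ge M_0(\gamma/3)$, and

$$
\frac{480M}{(\gamma/3)\log M}\le\frac{1440}{2000}\,\ell\le\ell.
$$

Lemma 3 gives $\mathbb E[\sigma_iu_i(\sigma)]\le\gamma/3$, a contradiction.

For the upper bound, take $d=\lceil\log_2(n/B)\rceil$ and a power of two $q\in[4d,8d)$. Encode $\sigma$, padded if necessary, as $B$ Boolean functions on $\{0,1\}^d$. The summary holds $\lambda(\hat f(z))$ for each function $f$. The prover sends the slope $s_j$ before $z_j$ is revealed, and the verifier compares the relevant summary bit with $\lambda\big(1+\sum_js_j(z_j-i_j)\big)$.

By (11), true claims are accepted with probability one. By (11) and (12), false claims are accepted with probability at most $1-\frac12(1-1/q)^d\le5/8$. The prover sends $d\log_2q=O(\ell\log\ell)$ bits. ∎
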